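# Two-level overlapping Schwarz preconditioners with coarse spaces of optimal size for constant-coefficient systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate from above and below the coarse dimension that a two-level Schwarz preconditioner needs for an energy $\|Au\|^2$. Here $A$ is any constant-coefficient differential system, or any block stencil on a uniform grid, whose symbol is injective at some frequency. A frequency is called slow if the determinant of the stiffness symbol is much smaller there than its maximum within distance $1/H$, where $H$ is the subdomain size. Let $\nu$ be the number of cubes of radius $1/H$ needed to cover the slow frequencies. For Dirichlet problems, $O(\nu)$ coarse functions per subdomain suffice; for systems, the boundary layer is treated as one more subdomain. Conversely, with a smaller threshold for slowness and $H$ small relative to the domain, every preconditioner made of local solves and a low-rank correction needs that many. The constants do not depend on the coefficients of $A$. For coercive differential systems, both bounds carry over to conforming elements on sufficiently fine unstructured meshes. We apply them to shallow shells and to $Q_1$–$P_0$ elasticity.

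## 1. Introduction

Many elliptic problems have an energy of the form $\|Au\|^2$, where $A$ is a system of differential operators. The polyharmonic equation corresponds to $A=\nabla^m$. Nearly incompressible elasticity, anisotropic diffusion, and thin shells lead to operators that degenerate as a parameter tends to a limit.

Two-level overlapping Schwarz methods are among the main parallel solvers for these problems [19]. Their theory has largely been developed one equation at a time; see [8] for second-order problems, [4, 21] for plates, and [6] for almost incompressible elasticity. Park [15] treated polyharmonic problems of all orders together. His coarse space has a bounded number of functions per subdomain and gives a condition number of order $(H/\delta)^{2m-1}$, where $\delta$ is the overlap. He also raised the question of how far the coarse problem can be reduced.

For general matrices, coarse spaces can be computed from local eigenproblems [11, 17], and the optimal ones are characterized by a global eigenproblem [20]. These results do not tell how large the coarse space will be for a given equation. Symbol-based theories analyze prescribed multigrid transfers [1] or the spectral distribution of Schwarz preconditioners [9]. We know of no estimate of the optimal coarse dimension that covers all constant-coefficient systems.

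This paper gives such an estimate. Let $A$ act on $n$ unknown functions of $d$ variables, and let $\Delta(\xi)\not\equiv0$ be the determinant of the symbol of $A^*A$. Let $\nu(\tau)$ be the number of cubes of radius $1/H$ needed to cover
$$
\Big\{\xi:\ \Delta(\xi)<\tau\max_{|\eta-\xi|\le 1/H}\Delta(\eta)\Big\}.
$$
Consider the Dirichlet problem on a bounded open set $\Omega$, with overlap $\delta=H$. Let $\rho(K)$ be the least coarse dimension that gives a condition number at most $K$. For $K$ large and $H\le H_0(K,\Omega)$, we prove
$$
c(K,\Omega)\,H^{-d}\,\nu(c_0K^{-2n})\ \le\ \rho(K)\ \le\ C(\Omega)\,H^{-d}\,\nu(C_1/K). \tag{1.1}
$$
Apart from the indicated arguments, the constants depend only on $d$, $n$, and the order of $A$. Thus (1.1) is uniform in all physical parameters. It also holds for stencils on uniform grids, uniformly in the mesh size, provided the overlap spans a fixed number of cells. The lower bound applies to arbitrary local solvers and arbitrary low-rank corrections.

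For a shallow shell of thickness $t$ and curvature radius $R$, with $H^2\ge tR$, (1.1) gives the number of coarse functions per subdomain. It is of order $1$ for a sphere, $(H^2/tR)^{1/4}$ for a cylinder, and $(H^2/tR)^{1/3}$ for a saddle. We also construct local coarse bases from modulated B-splines, and extend the exponent $2m-1$ to systems whose determinant satisfies a growth condition.

Three restrictions apply. The coefficients are constant. For $n>1$, the upper bound treats the boundary layer as one additional subdomain, and an example shows that this cannot simply be omitted. On unstructured meshes, the results hold only below a mesh size that depends on the operator.

Several ideas are borrowed. The role of the determinant in the relaxation of systems was emphasized by Brandt [2]. Dolean, Nataf, and Rapin [7] used the Smith form to reduce a system to a scalar problem of higher order. The local maximum of a symbol is a standard tool of Hörmander's theory, and Lemma A.2 goes back to Malgrange [10]. The trace argument for scalar problems follows Li and Yau [12]. The spline construction uses the Strang–Fix conditions [18] and the modulated coarse grids of [3].

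The paper proceeds as follows. Section 2 describes the problems and Section 3 the preconditioners. Section 4 constructs the decompositions, and Section 5 proves (1.1). Section 6 treats spline coarse spaces. Section 7 contains applications, and Section 8 concludes.

## 2. Constant-coefficient problems

This section sets up differential operators and stencils in a common notation. The symbols $\lesssim$ and $\approx$ hide constants that depend only on the integers $d$, $n$, and $m$ introduced below. Distances between points and between frequencies are taken in the maximum norm.

### 2.1. Differential operators and stencils

Fix $h\ge0$.

- If $h=0$, let $X=\Xi=\mathbb R^d$, $\partial_j=\partial/\partial x_j$, $S_j=I$, and $\zeta_j(\xi)=i\xi_j$.
- If $h>0$, let $X=h\mathbb Z^d$ with $h^d$ times counting measure, and let $\Xi=(\mathbb R/\frac{2\pi}{h}\mathbb Z)^d$. Let $S_j$ be the shift by $he_j$, $\partial_j=(S_j-I)/h$, and $\zeta_j(\xi)=(e^{ih\xi_j}-1)/h$.

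For a polynomial $q$, write $q[\xi]=q(\zeta(\xi))$, so that $q(\partial)e^{i\xi\cdot x}=q[\xi]e^{i\xi\cdot x}$. Write $q^{(\alpha)}$ for its derivatives. In both cases $|\zeta(\xi)-\zeta(\eta)|\le|\xi-\eta|$, and the Leibniz formula reads
$$
q(\partial)(\chi g)=\sum_\alpha\frac1{\alpha!}(\partial^\alpha\chi)\,S^\alpha q^{(\alpha)}(\partial)g. \tag{2.1}
$$

Let $A$ be an $l\times n$ matrix of polynomials of degree at most $m\ge1$ in each variable. Put
$$
M=nm,\qquad D=2Md.
$$
We call $Au=A(\partial)u$ the *strain* of $u$. The energy is $\|Au\|^2$, with the norm of $L^2=L^2(X)^l$.

The case $h>0$ includes every finite element method on a periodic mesh whose stiffness matrix is assembled from translates of one positive semidefinite cell matrix. One collects the $n$ unknowns of a cell into a vector and factors the cell matrix. We work over $\mathbb C$. For a real problem, taking real and imaginary parts at most doubles the coarse dimension.

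For an open set $O\subset\mathbb R^d$, let $V(O)$ consist of the $\mathbb C^n$-valued functions on $X$ (distributions if $h=0$) with compact support in $O$ and strain in $L^2$. Let $U(O)$ be the closure of $AV(O)$. If $h=0$, mollification shows that strains of smooth functions are dense in $U(O)$. We identify the energy space of the Dirichlet problem on a bounded open set $\Omega$ with $U(\Omega)$.

### 2.2. The determinant

Let $W$ be the vector of all $n\times n$ minors of $A$. By the Cauchy–Binet formula,
$$
\Delta(\xi):=\det\big(A[\xi]^*A[\xi]\big)=|W[\xi]|^2 .
$$

**Assumption 2.1.** The function $\Delta$ does not vanish identically.

This assumption is in force throughout. Given $H>0$ and $0<\tau<1$, define
$$
\Delta_r(\xi)=\max_{|\eta-\xi|\le r}\Delta(\eta),\qquad \sigma(\xi)=\frac{\Delta(\xi)}{\Delta_{1/H}(\xi)},\qquad \mathcal S(\tau)=\{\xi\in\Xi:\sigma(\xi)<\tau\}.
$$
Let $\nu(\tau)\in\{0,1,\dots,\infty\}$ be the least number of closed cubes of radius $1/H$ that cover the *slow set* $\mathcal S(\tau)$.

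**Lemma 2.2.** Let $r>0$ and $rh\le1$. Then $\inf\Delta_r>0$, and
$$
\Delta_{r'}(\xi)\lesssim(r'/r)^D\Delta_r(\xi),\qquad r'\ge r, \tag{2.2}
$$
$$
|\Delta(\eta)^{1/2}-\Delta(\xi)^{1/2}|\lesssim r^{-1}|\eta-\xi|\,\Delta_r(\xi)^{1/2},\qquad|\eta-\xi|\le r. \tag{2.3}
$$

*Proof.* Lemma A.1 gives $r^{|\alpha|}|W^{(\alpha)}[\xi]|\lesssim\Delta_r(\xi)^{1/2}$. Some derivative of $W$ is a nonzero constant, so $\inf\Delta_r>0$. The two inequalities follow from Taylor's formula for $W$, whose total degree is at most $Md$. ∎

The next lemma represents displacements by potentials whose energy is governed by the scalar symbol $\Delta$. The representation is local and isometric.

**Lemma 2.3.** There is a polynomial matrix $E$, of degree at most $(n-1)m$ in each variable, with the following properties, where $G=AE$.

(a) $\|G[\xi]\|^2\le\Delta(\xi)$, and $\|G^{(\alpha)}[\xi]\|^2\lesssim r^{-2|\alpha|}\Delta_r(\xi)$ whenever $rh\le1$.

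(b) If $\Delta(\xi)>0$, every $v\in\mathbb C^n$ can be written as $v=E[\xi]g$ with $\Delta(\xi)|g|^2=|A[\xi]v|^2$.

*Proof.* For $n=1$, take $E=1$. Otherwise, index the columns of $E$ by the sets $I$ of $n-1$ rows of $A$. Let $E_{jI}$ be $(-1)^j$ times the minor with rows $I$ and with column $j$ deleted.

Fix $\xi$ and put $\mathbb A=A[\xi]^*A[\xi]$. The Cauchy–Binet formula gives $E[\xi]E[\xi]^*=\operatorname{adj}\mathbb A$. If $\Delta(\xi)>0$, then
$$
G[\xi]G[\xi]^*=\Delta(\xi)\,A[\xi]\mathbb A^{-1}A[\xi]^*
$$
is $\Delta(\xi)$ times an orthogonal projection. Such $\xi$ are dense, which proves the first part of (a). The second part follows from Lemma A.1. For (b), take $g=\Delta(\xi)^{-1}E[\xi]^*\mathbb Av$. ∎

## 3. Overlapping Schwarz preconditioners

We now define the preconditioners. Let $0<\delta\le H$. If $h>0$, assume that $H$ is a multiple of $h$ and that $\delta\ge4Mh$. For $k\in\mathbb Z^d$, put
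$$
Q_k=kH+[0,H)^d,\qquad\Omega_k=kH+(-\delta,H+\delta)^d .
$$
Let $N$ be the number of $\Omega_k$ that meet $\Omega$, and let $\mathcal K=\{k:\Omega_k\subset\Omega\}$. The *boundary layer* is
$$
\Omega_\partial=\Omega\cap\bigcup_{k\notin\mathcal K}\Omega_k .
$$

Let $P_k$ and $P_\partial$ be the orthogonal projections onto $U(\Omega\cap\Omega_k)$ and $U(\Omega_\partial)$. Let $P_{\rm c}$ be the projection onto a finite-dimensional coarse space $U_{\rm c}\subset U(\Omega)$. In terms of strains, the preconditioned operators with exact solves are
$$
T=P_{\rm c}+\sum_kP_k, \tag{3.1}
$$
$$
T=P_{\rm c}+P_\partial+\sum_{k\in\mathcal K}P_k. \tag{3.2}
$$
The first is the standard additive Schwarz operator. The second merges the boundary subdomains. We write $\kappa(T)$ for the condition number on $U(\Omega)$.

**Lemma 3.1** (cf. [19, Chapter 2]). Suppose that each $f$ in a dense subspace of $U(\Omega)$ is a sum of elements $f_i$ of the ranges of the projections in $T$, with $\sum\|f_i\|^2\le C_*\|f\|^2$. Then $\kappa(T)\lesssim C_*$.

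*Proof.* The Cauchy–Schwarz inequality gives $\|f\|^2\le C_*(Tf,f)$. The supports of the local strains have bounded overlap, so $\|T\|\lesssim1$. ∎

The lower bound will hold for a much larger class. Put $Q_k^*=kH+(-4H,5H)^d$.

**Definition 3.2.** Let $\mathcal U\subset L^2$ be a closed subspace. An operator $T:L^2\to\mathcal U$ is a *two-level operator of rank $\rho$ and condition number at most $K$* if the following hold.

- We have $\|T\|\le1$, and $T$ has a right inverse $T^\dagger:\mathcal U\to L^2$ with $\|T^\dagger\|\le K$.
- We have $T=T_{\rm loc}+T_\partial+T_{\rm c}$ with bounded operators on $L^2$, and $\operatorname{rank}T_{\rm c}\le\rho$.
- The operator $T_{\rm loc}$ maps functions supported in $Q_k$ into $U(Q_k^*)$.
- Functions in the range of $T_\partial$ vanish at distance more than $4H$ from $\mathbb R^d\setminus\Omega$.

After scaling, (3.1) and (3.2) belong to this class. More generally, so does $ABA^*$ when the preconditioner $B$ is a sum of arbitrary matrices supported on the subdomains and a matrix of rank $\rho$. In that case $K$ bounds the condition number of $BA^*A$ in the energy norm. This covers restricted and optimized Schwarz methods with an additive coarse correction.

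## 4. Two-level domain decomposition

We first decompose periodic functions and then return to $\Omega$. Let $L$ be the least multiple of $H$ with $L\ge\operatorname{diam}\Omega+H$, and let $\Xi_L\subset\Xi$ be the set of frequencies in $\frac{2\pi}L\mathbb Z^d$.

For an $L$-periodic function $g=\sum_{\xi\in\Xi_L}\hat g(\xi)e^{i\xi\cdot x}$, let $\|g\|_L$ be its $L^2$ norm over one period. For a weight $w\ge0$, put
$$
\|g\|_w^2=L^d\sum_{\xi\in\Xi_L}w(\xi)|\hat g(\xi)|^2 .
$$

### 4.1. Local spaces

Choose a smooth nonnegative partition of unity $\chi_k(x)=\prod_j\chi(x_j-k_jH)$. Here $\chi$ is supported in $[-\delta/4,H+\delta/4]$, equals one on $[\delta/4,H-\delta/4]$, and satisfies $|\chi^{(i)}|\lesssim\delta^{-i}$ for $i\le M$. Since $Mh\le\delta/4$, the function $E(\partial)(\chi_kg)$ is supported in
$$
\Omega_k'=kH+[-\delta/2,H+\delta/2]^d\subset\Omega_k .
$$
The total energy of these pieces over one period is
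$$
\mathcal E(g)=\sum_{k\in\{0,\dots,L/H-1\}^d}\|G(\partial)(\chi_kg)\|^2 .
$$
For a finite nonempty set $Z\subset\Xi$, put $d_Z(\xi)=H\operatorname{dist}(\xi,Z)$ and
$$
w_Z=\Delta+\Delta_{1/\delta}\,\min\Big\{1,\frac\delta H(1+d_Z)^2\Big\}.
$$

**Lemma 4.1.** We have $\mathcal E(g)\lesssim\|g\|_{\Delta_{1/\delta}}^2$ and $\mathcal E(g)\lesssim|Z|\,\|g\|^2_{w_Z}$.

*Proof.* Let $\Sigma$ be the part of the period cell within distance $\delta/2$ of a face of some $Q_k$. By (2.1) and bounded overlap,
$$
\mathcal E(g)\lesssim\|G(\partial)g\|_L^2+\sum_{\alpha\ne0}\delta^{-2|\alpha|}\|S^\alpha G^{(\alpha)}(\partial)g\|^2_{L^2(\Sigma)}. \tag{4.1}
$$
The first bound follows from Lemma 2.3(a) with $r=1/\delta$.

On an interval of length $H$, we have $\max|f|^2\lesssim H^{-1}\int|f|^2+H\int|\partial f|^2$. Apply this along coordinate lines to $e^{-iz\cdot x}f$, where $z\in Z$ and $f$ is periodic. We obtain
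$$
\|f\|_{L^2(\Sigma)}^2\lesssim\frac\delta H\,L^d\sum_\xi(1+H|\xi-z|)^2|\hat f(\xi)|^2 .
$$
Now split the spectrum of $f$ into $|Z|+1$ parts. On the part where $\frac\delta H(1+d_Z)^2\ge1$, use the trivial bound. Group the other frequencies by their nearest point in $Z$ and use the last inequality. Inserting the result in (4.1) proves the second bound. ∎

### 4.2. Coarse space

Let $\mathcal P$ be a finite-dimensional space of $L$-periodic $\mathbb C^n$-valued functions. We keep its elements in the interior of $\Omega$ and extend them with minimal energy into the boundary layer.

To make this precise, let $\Gamma=\bigcup_{k\notin\mathcal K}\Omega_k'$. Let $Y$ consist of those $v\in V(\Omega)$ that agree on $\Omega\setminus\Gamma$ with an element of $\mathcal P$. Define $U_{\rm c}(\mathcal P)$ as the orthogonal complement of $U(\Omega_\partial)$ in $U(\Omega_\partial)+AY$. An element of $Y$ that vanishes on $\Omega\setminus\Gamma$ belongs to $V(\Omega_\partial)$. Hence
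$$
\dim U_{\rm c}(\mathcal P)\le\dim\mathcal P .
$$

**Lemma 4.2.** Suppose that every smooth $L$-periodic $u$ can be written as $u=u_0+E(\partial)g$, with $u_0\in\mathcal P$ and $\mathcal E(g)\le C_*\|Au\|_L^2$. Then (3.2) with $U_{\rm c}=U_{\rm c}(\mathcal P)$ satisfies $\kappa(T)\lesssim1+C_*$.

*Proof.* Take a smooth $u\in V(\Omega)$. Its periodic extension has the same energy per period. Decompose the extension as in the hypothesis, and put $u_k=E(\partial)(\chi_kg)$. The indices in $\mathcal K$ are distinct modulo $L/H$, so
$$
\sum_{k\in\mathcal K}\|Au_k\|^2\le C_*\|Au\|^2 .
$$
The function $v=u-\sum_{k\in\mathcal K}u_k$ belongs to $V(\Omega)$ and equals $u_0$ on $\Omega\setminus\Gamma$. Thus $v\in Y$. By bounded overlap, $\|Av\|^2\lesssim(1+C_*)\|Au\|^2$. Split $Av$ orthogonally into its components in $U_{\rm c}$ and $U(\Omega_\partial)$, and apply Lemma 3.1. ∎

## 5. Convergence analysis

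In this section we prove both halves of (1.1) and transfer them to unstructured meshes.

### 5.1. Upper bound

**Theorem 5.1.** Let $0<\tau<1$ and $\nu(\tau)<\infty$. In each of the following cases there is a coarse space of the stated dimension with
$$
\kappa(T)\lesssim\tau^{-1}(H/\delta)^D .
$$

(a) $n$ is arbitrary, $T$ is given by (3.2), and $\dim U_{\rm c}\lesssim(L/H)^d\nu(\tau)$.

(b) $n=1$, $T$ is given by (3.1), and $\dim U_{\rm c}\lesssim N\nu(\tau)$.

*Proof.* (a) Let $\mathcal P$ be spanned by the plane waves $e^{i\xi\cdot x}v$ with $\xi\in\Xi_L\cap\mathcal S(\tau)$ and $v\in\mathbb C^n$. A cube of radius $1/H$ contains at most $(2L/H)^d$ points of $\Xi_L$, which gives the dimension bound.

Given a smooth periodic $u$, let $u_0$ be its part with frequencies in $\mathcal S(\tau)$. Apply Lemma 2.3(b) to each remaining Fourier coefficient. This gives $u=u_0+E(\partial)g$ with $\|g\|_\Delta\le\|Au\|_L$. The function $g$ is smooth because $\Delta$ is bounded below outside $\mathcal S(\tau)$. On the spectrum of $g$, (2.2) gives
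$$
\Delta_{1/\delta}\lesssim(H/\delta)^D\Delta_{1/H}\le\tau^{-1}(H/\delta)^D\Delta .
$$
Lemmas 4.1 and 4.2 complete the proof of (a).

(b) Let $\tilde A$ be the column obtained by stacking all $H^{-|\alpha|}A^{(\alpha)}$. Lemma A.1 and Taylor's formula give $|\tilde A[\xi]|^2\approx\Delta_{1/H}(\xi)$. Let $\tilde V$ be the completion of the smooth functions in $V(\Omega)$ under the norm $\|\tilde Au\|$. Consider the quadratic form
$$
b(u)=(2\pi)^{-d}\int_{\mathcal S(\tau)}|\widehat{\tilde Au}(\xi)|^2\,d\xi .
$$
The functions $\tilde Au$ are supported in a fixed set of measure $\lesssim NH^d$. For each $\xi$, their Fourier transforms lie on the line spanned by $\tilde A[\xi]$. By Bessel's inequality, the trace of $b$ on $\tilde V$ is therefore
$$
\lesssim NH^d|\mathcal S(\tau)|\lesssim N\nu(\tau).
$$
Hence $b(u)\le\frac12\|\tilde Au\|^2$ on a closed subspace $\tilde V'$ of codimension $\lesssim N\nu(\tau)$. Plancherel's theorem then gives
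$$
\|\tilde Au\|^2\lesssim\tau^{-1}\|Au\|^2,\qquad u\in\tilde V'. \tag{5.1}
$$

In particular, $A\tilde V'$ is closed. Since $A\tilde V$ is dense in $U(\Omega)$, the orthogonal complement $U_{\rm c}$ of $A\tilde V'$ in $U(\Omega)$ has dimension $\lesssim N\nu(\tau)$. Write $f\in U(\Omega)$ as $f=P_{\rm c}f+Au$ with $u\in\tilde V'$. Then $A(\chi_ku)\in U(\Omega\cap\Omega_k)$, and (2.1) and (5.1) give
$$
\sum_k\|A(\chi_ku)\|^2\lesssim(H/\delta)^D\|\tilde Au\|^2\lesssim\tau^{-1}(H/\delta)^D\|f\|^2 .
$$
Lemma 3.1 proves (b). ∎

**Remark 5.2.** Part (b) is false for systems. Take $h=1$, $d=3$, and $\Omega=(-1,\ell)^3$ with an integer $\ell$. For $\beta\ge\ell$, consider the energy
$$
\|u_1+\beta S_1\partial_2u_2\|^2+\|u_2\|^2 .
$$
Here $\Delta\equiv1$, so $\nu(\tau)=0$. Since $u_1$ vanishes on the plane $x_1=-1$, the energy dominates $\beta^2\|\partial_2u_2(0,\cdot,\cdot)\|^2$. For a function supported in one subdomain, this is $\gtrsim\beta^2H^{-2}\|u_2(0,\cdot,\cdot)\|^2$.

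Now take $u_1=0$, and let $u_2$ be supported on $x_1=0$, where it equals $c(x_3)\sin\frac{\pi(x_2+1)}{\ell+1}$. These functions form a space of dimension $\ell$, and their energy is $\lesssim\beta^2\ell^{-2}\|u_2\|^2$. So the one-level operator has $\ell$ eigenvalues $\lesssim(H/\ell)^2$. Consequently, (3.1) has $\kappa(T)\gtrsim(\ell/H)^2$ whenever $\dim U_{\rm c}<\ell$.

### 5.2. Lower bound

Put $Q^\sharp=(-5H,5H)^d$. For $x\in X$, let $P_x^\sharp$ be the orthogonal projection onto $U(x+Q^\sharp)$. Its range consists of functions supported within distance $6H$ of $x$, so it also acts on locally square integrable functions. Define the seminorm
$$
|||f|||^2=H^{-d}\int_X\|P_x^\sharp f\|^2\,dx\lesssim\|f\|^2 .
$$
It measures how much of a strain the local spaces can detect. We first show that a small value of $\sigma$ produces a plane wave that they barely detect.

**Lemma 5.3.** If $\Delta(\xi)>0$, there is a unit vector $y$ in the range of $A[\xi]$ such that
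$$
\|P^\sharp_0(e^{i\xi\cdot x}y)\|^2\lesssim H^d\sigma(\xi)^{1/n}.
$$

*Proof.* Let $\beta$ be the minimum of $\|P_0^\sharp(e^{i\xi\cdot x}y)\|$ over these unit vectors. We may assume $\beta>0$.

The map $f\mapsto\int fe^{-i\xi\cdot x}dx$ sends $U(Q^\sharp)$ into the range of $A[\xi]$. Its adjoint is $y\mapsto P_0^\sharp(e^{i\xi\cdot x}y)$, so it has a right inverse of norm $1/\beta$. Apply this right inverse to an orthonormal basis of the range and approximate. We obtain smooth $\varphi_1,\dots,\varphi_n\in V(Q^\sharp)$ with $\|A\varphi_j\|\le2/\beta$, such that the vectors $\int A\varphi_j\,e^{-i\xi\cdot x}dx$ span a parallelepiped of $n$-volume at least $1/2$.

Let $\mathcal D$ be the closed polydisc of radius $1/H$ about $\zeta(\xi)$. For $\zeta\in\mathcal D$, put
$$
\Phi_j(\zeta)=\int\varphi_j(x)\,e_\zeta(-x)\,dx,
$$
where $e_\zeta(x)=e^{\zeta\cdot x}$ if $h=0$, and $e_\zeta(x)=\prod_i(1+h\zeta_i)^{x_i/h}$ if $h>0$. These functions are holomorphic near $\mathcal D$. Since $|e_\zeta(x)|\lesssim1$ for $|x|\le6H$,
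$$
|A(\zeta)\Phi_j(\zeta)|=\Big|\int A\varphi_j(x)\,e_\zeta(-x)\,dx\Big|\lesssim H^{d/2}/\beta .
$$

Put $J=\det(\Phi_1,\dots,\Phi_n)$. The $n$-volume spanned by the vectors $A\Phi_j$ equals $|J|\,|W|$. It is thus $\lesssim(H^{d/2}/\beta)^n$ on $\mathcal D$, and at least $1/2$ at the center. Lemma A.2 yields
$$
\frac{\Delta_{1/H}(\xi)^{1/2}}{2\Delta(\xi)^{1/2}}\le|J(\zeta(\xi))|\max_{\mathcal D}|W|\lesssim\Big(\frac{H^{d/2}}\beta\Big)^n .
$$
This is the assertion. ∎

Next we localize these waves. The cutoff is applied to their potentials, which keeps the constants independent of the coefficients.

**Lemma 5.4.** There are constants $c_0,C_0>0$, depending only on $d,n,m$, with the following property. Let $K\ge1$, $\tau=c_0K^{-2n}$, and let $\nu'\le\nu(\tau)$ be an integer. Every open cube $O$ of side $C_0K^{n+1}H$ supports a $\nu'$-dimensional space of smooth functions $u$ such that
$$
|||Au|||<K^{-1}\|Au\|,\qquad u\ne0 .
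$$
These functions and their strains are supported at distance more than $20H$ from $\partial O$.

*Proof.* Put $\varepsilon=\sqrt\tau$, and assume $\varepsilon\le1/8$. Let $\ell=\Lambda H$, where $\Lambda$ is an integer and $\Lambda\varepsilon$ is large.

*Step 1: frequencies.* By the definition of $\nu(\tau)$, there are $\nu'$ points of $\mathcal S(\tau)$ with mutual distances greater than $1/H$. Let $\xi^0$ be one of them. Let $\xi^*$ maximize $\Delta$ on the cube of radius $\varepsilon/H$ about $\xi^0$. Choose $\xi\in\frac{2\pi}\ell\mathbb Z^d$ with $|\xi-\xi^*|\le\pi/\ell$. Then $|\xi-\xi^0|\le2\varepsilon/H$.

By (2.2), $\Delta_{3\varepsilon/H}(\xi^0)\lesssim\Delta(\xi^*)$. Hence (2.3), applied at $\xi^*$ with $r=\varepsilon/H$, gives $\Delta(\xi)\ge\frac12\Delta(\xi^*)>0$ once $\Lambda\varepsilon$ is large.

Applying (2.3) at $\xi^0$ with $r=1/H$, and then (2.2), gives
$$
\Delta(\xi)\lesssim\tau\Delta_{1/H}(\xi^0)\lesssim\tau\Delta_{1/H}(\xi).
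$$
We thus obtain distinct frequencies $\xi_1,\dots,\xi_{\nu'}\in\frac{2\pi}\ell\mathbb Z^d$ with
$$
\sigma(\xi_j)\lesssim\tau,\qquad\Delta_{\varepsilon/H}(\xi_j)\lesssim\Delta(\xi_j). \tag{5.2}
$$

*Step 2: periodic waves.* Take $y_j$ from Lemma 5.3. By Lemma 2.3(b), $y_j=G[\xi_j]g_j$ with $|g_j|^2=1/\Delta(\xi_j)$. For $c\in\mathbb C^{\nu'}$, put
$$
g=\sum_jc_je^{i\xi_j\cdot x}g_j,\qquad f=G(\partial)g=\sum_jc_je^{i\xi_j\cdot x}y_j .
$$
Normalize $c$ so that $\ell^d\sum|c_j|^2=1$. Then $f$ has norm one over a period. By translation invariance, Parseval's identity in the translation variable, and (5.2),
$$
H^{-d}\int_{[0,\ell)^d}\|P_x^\sharp f\|^2dx=H^{-d}\ell^d\sum_j|c_j|^2\|P_0^\sharp(e^{i\xi_j\cdot x}y_j)\|^2\lesssim\tau^{1/n}. \tag{5.3}
$$

*Step 3: cutoff.* Choose a smooth $\psi$ with $0\le\psi\le1$ that equals one on $[0,\ell]^d$, is supported in $[-\ell,2\ell]^d$, and satisfies $|\partial^\alpha\psi|\lesssim\ell^{-|\alpha|}$ for the orders that occur in (2.1). Put $u=E(\partial)(\psi g)$.

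By (2.1), $Au=\psi f+e$, where $e$ collects the terms with $\alpha\neq0$. Lemma 2.3(a) and (5.2) give $|G^{(\alpha)}[\xi_j]g_j|\lesssim(H/\varepsilon)^{|\alpha|}$. Orthogonality of the exponentials on each period therefore gives
$$
\|e\|\lesssim(\Lambda\varepsilon)^{-1}.
$$
Moreover, $\|\psi f\|\ge1$. Since $\psi$ varies by $\lesssim1/\Lambda$ within distance $6H$,
$$
\|P_x^\sharp(\psi f)\|\lesssim\|P_x^\sharp f\|+\Lambda^{-1}\|f\|_{L^2(x+[-6H,6H]^d)} .
$$
The left side vanishes for $x$ outside a bounded number of periods. Together with (5.3), this gives
$$
|||Au|||\lesssim\tau^{1/(2n)}+(\Lambda\varepsilon)^{-1},\qquad\|Au\|\ge1-C(\Lambda\varepsilon)^{-1}.
$$
Choose $c_0$ small, and then take $\Lambda$ to be a sufficiently large multiple of $K^{n+1}$, rounded up. The required inequality follows, and $c\mapsto u$ is injective. A translation by an element of $H\mathbb Z^d$ places the supports in $O$. ∎

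**Theorem 5.5.** Let $K\ge1$, and suppose that $\Omega$ contains $p\ge1$ disjoint open cubes of side $C_0K^{n+1}H$. Let $\mathcal U\supset U(\Omega)$. Every two-level operator onto $\mathcal U$ of rank $\rho$ and condition number at most $K$ satisfies
$$
\rho\ge11^{-d}\,p\,\nu(c_0K^{-2n}).
$$

*Proof.* Apply Lemma 5.4 in each cube, and let $\mathcal Y$ be the span of the resulting strains. It has dimension $p\nu'$. No $P_x^\sharp$ detects strains from two different cubes, so
$$
|||f|||<K^{-1}\|f\|,\qquad0\ne f\in\mathcal Y. \tag{5.4}
$$

Color the cubes $Q_k$ by the residue of $k$ modulo $11$, and let $1_\gamma$ be the indicator of the union of the cubes of color $\gamma$. Suppose that $p\nu'>11^d\rho$. Then there is a nonzero $f\in\mathcal Y$ for which $f'=T^\dagger f$ satisfies $T_{\rm c}1_\gamma f'=0$ for every $\gamma$.

Put $f_k=T_{\rm loc}1_{Q_k}f'\in U(Q_k^*)$. This function is supported in the closed cube $\hat Q_k$ of side $10H$ concentric with $Q_k$. Let $\mathcal I$ be the set of $k$ for which $\hat Q_k$ meets the support of $f$.

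For $k\in\mathcal I$, the range of $T_\partial$ vanishes on $\hat Q_k$. Cubes $\hat Q_k$ of the same color are disjoint. Hence $f_k$ is the restriction of $T1_\gamma f'$ to $\hat Q_k$, where $\gamma$ is the color of $k$. It follows that
$$
\sum_{k\in\mathcal I}\|f_k\|^2\le\sum_\gamma\|1_\gamma f'\|^2\le K^2\|f\|^2 .
$$
For every $x\in Q_k$, we have $Q_k^*\subset x+Q^\sharp$, so $|(f_k,f)|\le\|f_k\|\,\|P_x^\sharp f\|$. Average over $x\in Q_k$ and sum over $k$. We obtain
$$
\|f\|^2=(Tf',f)=\sum_{k\in\mathcal I}(f_k,f)\le K\|f\|\,|||f|||,
$$
which contradicts (5.4). Thus $p\nu'\le11^d\rho$ for every integer $\nu'\le\nu(c_0K^{-2n})$. ∎

The boundary condition plays no role in this proof. Combining the two theorems gives the main result.

**Corollary 5.6.** Let $\Omega$ be nonempty, bounded, and open, and let $\delta=H$. Let $\rho(K)$ be the least coarse dimension for which $\kappa(T)\le K$, where $T$ is (3.1) if $n=1$ and (3.2) if $n>1$. There is $C_1=C_1(d,n,m)$ such that (1.1) holds for $K>C_1$ and $H\le H_0(K,\Omega)$.

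*Proof.* For the upper bound, take $\tau=C_1/K$ in Theorem 5.1. For the lower bound, fix a cube in $\Omega$. For small $H$, it contains at least $c(\Omega)(K^{n+1}H)^{-d}$ of the cubes required in Theorem 5.5. ∎

### 5.3. Unstructured meshes

Let $h=0$. We consider a sequence of conforming finite element spaces $V^j$.

**Assumption 5.7.** The following conditions hold.

- The $i$th column of $A$ has order at most $m_i\ge1$, and $\|Au\|$ is an equivalent norm on $V=\prod_iH_0^{m_i}(\Omega)\supset V^j$.
- For every open $O$, each $u\in C_c^\infty(O\cap\Omega)^n$ is a limit in $V$ of functions in $V^j$ supported in $O$.
- There are linear maps $I_j$ into $V^j$, defined on the span of the products $\chi v$ with $\chi$ smooth and $v\in V^j$. They fix $V^j$ and enlarge supports by $o(1)$. For each fixed $\chi$, they satisfy $\|\chi v-I_j(\chi v)\|_V\le o(1)\|v\|_V$, uniformly in $v\in V^j$.

The last condition is the usual superapproximation property of nodal interpolation [14].

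Let $T^j$ be the discrete counterpart of (3.1) or (3.2). Its local spaces consist of the functions in $V^j$ supported in $\Omega_k$, or in $\bigcup_{k\notin\mathcal K}\Omega_k$ for the boundary layer. Its coarse space is the orthogonal projection of $U_{\rm c}$ onto $AV^j$.

**Theorem 5.8.** Under Assumption 5.7, $\kappa(T^j)\lesssim\kappa(T)$ for all large $j$. If $\nu(c_0K^{-2n})$ is finite, then Theorem 5.5 holds with $\mathcal U=AV^j$ for all large $j$. How large $j$ must be depends on the operator and the other data.

*Proof.* The proof of Theorem 5.5 uses only a finite-dimensional space that satisfies the strict inequality (5.4) and a support condition. By the second assumption, both properties survive approximation in $V^j$. This proves the second statement.

For the first statement, let $\lambda$ be the bottom of the spectrum of $T$. The discrete projections converge strongly to the continuous ones, so $T^j\to T$ strongly. Let $u^j\in V^j$ minimize $(T^jAu^j,Au^j)$ subject to $\|Au^j\|=1$.

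Any subsequence has a further subsequence along which $u^j\rightharpoonup u$. Choose $\tilde u^j\in V^j$ converging strongly to $u$, and put $v^j=u^j-\tilde u^j$. Then $v^j\rightharpoonup0$ and $\|Av^j\|^2\to1-\|Au\|^2$. Also,
$$
(T^jAu^j,Au^j)=(TAu,Au)+(T^jAv^j,Av^j)+o(1). \tag{5.5}
$$

Decompose $v^j=\sum_kI_j(\chi_kv^j)$, merging the boundary cutoffs in the case of (3.2). By superapproximation and Rellich's theorem,
$$
\|AI_j(\chi_kv^j)-\chi_kAv^j\|\to0 .
$$
Since $\sum\chi_k^2\le1$, the pieces have total energy at most $\|Av^j\|^2+o(1)$. The Cauchy–Schwarz inequality then gives $(T^jAv^j,Av^j)\ge\|Av^j\|^2-o(1)$.

By (5.5), the smallest eigenvalue of $T^j$ is at least $\min\{\lambda,1\}-o(1)$. Finally, $\lambda\ge1/\kappa(T)$ and $\|T^j\|\lesssim1$. ∎

## 6. Universal construction of coarse spaces

The plane waves in Theorem 5.1(a) have global support. In this section we replace them by splines that depend on the operator only through a finite set of frequencies and the spline order.

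Let $Z\subset\Xi$ be finite and nonempty, and let $s\ge Md+d+2$ be an integer. Let $\phi$ be the $s$-fold convolution on $X$ of the indicator of $[0,H)^d$, and put $\phi_z=e^{iz\cdot x}\phi$. Define $\mathcal P(Z,s)$ as the span of the $L$-periodizations of
$$
(\partial^\alpha\phi_z)(x-kH)\,v,\qquad z\in Z,\quad k\in\mathbb Z^d,\quad0\le\alpha_j\le(n-1)m,\quad v\in\mathbb C^n .
$$
This space has at most $n((n-1)m+1)^d|Z|$ basis functions per coarse vertex. Each is the periodization of a function supported in a cube of side $sH$.

**Theorem 6.1.** Let $T$ be given by (3.2) with $U_{\rm c}=U_{\rm c}(\mathcal P(Z,s))$. The constants below do not depend on $s$.

(a) Let $0<\tau<1$. Suppose that $\sigma\ge\tau$ where $d_Z>1$, and $\sigma\ge\tau(d_Z/3)^{2s}$ where $d_Z\le1$. Then $\kappa(T)\lesssim\tau^{-1}(H/\delta)^D$.

(b) Suppose that, for some $\Lambda$ and some $1\le\mu\le Md$,
$$
\Delta_r(\xi)\le\Lambda\Big(1+\frac r{\operatorname{dist}(\xi,Z)}\Big)^{2\mu}\Delta(\xi),\qquad r>0,\ \xi\notin Z. \tag{6.1}
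$$
Then $\kappa(T)\lesssim\Lambda|Z|\,(H/\delta)^{2\mu-1}$.

*Proof.* Let $\xi\in\Xi_L$ satisfy $d_Z(\xi)\le1$, and let $z\in Z$ be a nearest point. By Poisson summation, a multiple of $\sum_ke^{i\xi\cdot kH}\phi_z(x-kH)$ equals
$$
e^{i\xi\cdot x}+\sum_{\gamma\ne0}a_\gamma(\xi)\,e^{i(\xi+2\pi\gamma/H)\cdot x},\qquad a_\gamma(\xi)=\frac{\hat\phi(\xi-z+2\pi\gamma/H)}{\hat\phi(\xi-z)} . \tag{6.2}
$$
Here $\gamma\in\mathbb Z^d$, with $-H/2h<\gamma_j\le H/2h$ if $h>0$.

Put $\eta=\xi-z$. Each nonzero $\gamma_j$ contributes to $|a_\gamma|$ the $s$th power of
$$
\Big|\frac{\eta_j}{\eta_j+2\pi\gamma_j/H}\Big|\quad(h=0),\qquad\Big|\frac{\sin(h\eta_j/2)}{\sin(h\eta_j/2+\pi\gamma_jh/H)}\Big|\quad(h>0).
$$
Both are at most $d_Z(\xi)/(3|\gamma_j|)$. Hence
$$
|a_\gamma(\xi)|\le\big(d_Z(\xi)/(3|\gamma|)\big)^s. \tag{6.3}
$$
In particular, periodic plane waves with frequency in $Z$ belong to $\mathcal P(Z,s)$.

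Under either hypothesis, $\Delta>0$ outside $Z$. Given a smooth periodic $u$, remove its components with frequency in $Z$. By Lemma 2.3(b), the remainder is $E(\partial)g$ with $\|g\|_\Delta\le\|Au\|_L$.

Form $g_0$ from the components of $g$ with $d_Z\le1$ by replacing each exponential with the spline (6.2). Then $E(\partial)g_0\in\mathcal P(Z,s)$. By Lemma 4.2, it remains to estimate $\mathcal E(g-g_0)$.

Apply the Cauchy–Schwarz inequality with the summable weights $|\gamma|^{-d-1}$. For any weight $w$, this gives $\|g-g_0\|_w^2\lesssim\|g\|_{w'}^2$, where
$$
w'(\xi)=\begin{cases}w(\xi),&d_Z(\xi)>1,\\[2pt]\displaystyle\sum_{\gamma\ne0}|\gamma|^{d+1}|a_\gamma(\xi)|^2\,w(\xi+2\pi\gamma/H),&0<d_Z(\xi)\le1 .\end{cases}
$$

For (a), take $w=\Delta_{1/\delta}$. By (2.2),
$$
w(\xi+2\pi\gamma/H)\lesssim(1+|\gamma|)^D(H/\delta)^D\Delta_{1/H}(\xi).
$$
The hypothesis and (6.3) give $w'\lesssim\tau^{-1}(H/\delta)^D\Delta$.

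For (b), take $w=w_Z$ and write $\varrho=H/\delta$. Where $d_Z>1$, (6.1) gives
$$
w\lesssim\Delta+\Lambda(1+\varrho/d_Z)^{2\mu}\min\{1,d_Z^2/\varrho\}\,\Delta\lesssim\Lambda\varrho^{2\mu-1}\Delta .
$$
Where $0<d_Z(\xi)\le1$ and $\gamma\ne0$, it gives
$$
w(\xi+2\pi\gamma/H)\lesssim\Lambda\varrho^{2\mu-1}|\gamma|^{2\mu+2}d_Z(\xi)^{-2\mu}\Delta(\xi).
$$
By (6.3), $w'\lesssim\Lambda\varrho^{2\mu-1}\Delta$.

In both cases the series converge because $s\ge Md+d+2$. Lemma 4.1 completes the proof. ∎

**Remark 6.2.** Suppose that $\sigma(\xi)\ge\sigma_*\min\{1,H|\xi|\}^D$ for some $\sigma_*>0$. Let $Z$ consist of $0$ and the centers of an optimal covering of $\mathcal S(\tau)$. The hypothesis of (a) then holds as soon as $9^s\ge1/\sigma_*$. Thus $O(1+\nu(\tau))$ splines per subdomain suffice. Only their supports grow with $1/\sigma_*$, and they grow logarithmically.

## 7. Applications

We evaluate $\nu$ for three problems. In this section, $\tau$ is any sufficiently small fixed number, and constants may depend on it.

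### 7.1. Polyharmonic problems

Let $h=0$ and $A=\nabla^m$. Then $\Delta\approx|\xi|^{2m}$ and $\nu(\tau)\approx1$. Condition (6.1) holds with $Z=\{0\}$ and $\mu=m$. For the operator (3.2), Theorem 6.1 gives the bound $(H/\delta)^{2m-1}$ of [15] with a single B-spline per coarse vertex. Theorem 5.5 shows that, for small $H$, no two-level method with bounded condition number can use fewer than a constant times $N$ coarse functions.

### 7.2. Shallow shells

Let $h=0$ and $d=2$. For a clamped shallow shell of thickness $t$ and principal curvatures $k_1/R$ and $k_2/R$, take the strains
$$
\partial_1u_1-\frac{k_1}Ru_3,\qquad\partial_2u_2-\frac{k_2}Ru_3,\qquad\partial_2u_1+\partial_1u_2,\qquad t(\partial_1^2+\partial_2^2)u_3 .
$$
Computing the four minors gives
$$
\Delta\approx R^{-2}(k_2\xi_1^2+k_1\xi_2^2)^2+t^2|\xi|^8 .
$$

**Corollary 7.1.** Let $\mathcal Z=H^2/(tR)\ge1$. Then
$$
\nu(\tau)\approx\begin{cases}1,&(k_1,k_2)=(1,1),\\ \mathcal Z^{1/4},&(k_1,k_2)=(1,0),\\ \mathcal Z^{1/3},&(k_1,k_2)=(1,-1).\end{cases}
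$$

*Proof.* Put $\eta=H\xi$. Up to a constant factor, $\Delta\approx q(\eta)^2+\mathcal Z^{-2}|\eta|^8$, where $q=k_2\eta_1^2+k_1\eta_2^2$. In all three cases $\sigma(0)=0$.

For the sphere, $\sigma\approx1$ when $|\eta|\ge1$.

For the cylinder,
$$
\sigma\approx\frac{\eta_2^4+\mathcal Z^{-2}|\eta|^8}{(1+|\eta_2|)^4+\mathcal Z^{-2}(1+|\eta|)^8}.
$$
This is $\approx1$ unless $|\eta_2|\le1$ and $|\eta|\le\mathcal Z^{1/4}$. It is below $\tau$ on the segment $\eta_2=0$, $|\eta|\le c\mathcal Z^{1/4}$.

For the saddle, put $\eta_\pm=\eta_2\pm\eta_1$. Then
$$
\sigma\approx\frac{\eta_+^2\eta_-^2+\mathcal Z^{-2}|\eta|^8}{(1+|\eta_+|)^2(1+|\eta_-|)^2+\mathcal Z^{-2}(1+|\eta|)^8}.
$$
This is $\approx1$ unless $\min|\eta_\pm|\le1$ and $|\eta|\le\mathcal Z^{1/3}$. On the line $\eta_+=0$, it is $\lesssim\mathcal Z^{-2}|\eta|^6$, hence below $\tau$ for $|\eta|\le c\mathcal Z^{1/3}$. ∎

The exponents reflect the known layer widths of shallow shells [16]. By Corollary 5.6, for $H$ small relative to $\Omega$, no thickness-robust two-level method for the cylinder or the saddle has a bounded coarse dimension.

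In all three cases $\sigma\gtrsim\mathcal Z^{-2}\min\{1,|\eta|\}^8$. By Remark 6.2, splines of order $O(1+\log\mathcal Z)$ attain the optimal count. Korn's inequality gives the first part of Assumption 5.7, so these conclusions also hold on sufficiently fine unstructured meshes.

### 7.3. Nearly incompressible elasticity

Consider trilinear displacements on a uniform cubic grid in three dimensions, with energy
$$
\|\nabla u\|^2+\lambda\|\Pi_0\operatorname{div}u\|^2,\qquad\lambda\ge1,
$$
where $\Pi_0$ is the elementwise average. By Korn's inequality, this is equivalent to the energy of the $Q_1$–$P_0$ method with the pressure eliminated.

**Corollary 7.2.** If $\lambda\le(H/h)^2$, then $\nu(\tau)\approx1$, and Theorem 6.1(a) applies with $Z=\{0\}$. If $\lambda\ge C(H/h)^2$ with $C$ large, then $\nu(\tau)\approx H/h$.

*Proof.* Put $\theta=h\xi\in[-\pi,\pi]^3$ and $r=h/H$. The stiffness symbol is a rank-one perturbation of a multiple of the identity. Up to a constant factor,
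$$
\Delta\approx|\theta|^4\Big(|\theta|^2+\lambda\sum_j\sin^2\frac{\theta_j}2\prod_{i\ne j}\cos^2\frac{\theta_i}2\Big).
$$
For $|\theta|\le\pi/2$, this gives $\sigma\approx|\theta|^6/(|\theta|+r)^6$.

For $|\theta|\ge\pi/2$, let $a_1\le a_2\le a_3$ be the numbers $\pi-|\theta_j|$ in increasing order. Then
$$
\sigma\approx\frac{1+\lambda a_2^2a_3^2}{1+\lambda(a_2+r)^2(a_3+r)^2}.
$$
This is $\approx1$ if $a_2\ge r$ or $\lambda r^2\le1$. So, apart from the cube $|\theta|\le r$, the slow set lies within distance $r$ of the three circles on which two of the $\theta_j$ equal $\pi$. On the arcs where $a_1=a_2=0$ and $a_3\ge1$, we have $\sigma\lesssim1/(\lambda r^2)$. Both claims follow. ∎

In the incompressible limit, this element therefore requires a number of coarse functions per subdomain that grows like $H/h$, whatever local solvers are used.

## 8. Conclusion

For constant-coefficient energies, the size of the best coarse space is governed by one scalar function, the determinant of the stiffness symbol. Covering its slow set gives the number of coarse functions per subdomain, up to constants and a change of threshold. The estimate is uniform in the coefficients, and its lower half applies to every method that combines local solves with a low-rank correction.

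Three questions remain. The two thresholds in (1.1) depend differently on $K$, so the exact trade-off between condition number and coarse dimension is not determined. Remark 5.2 shows that splitting the boundary layer for systems requires information beyond the determinant, and we have not identified the corresponding boundary quantity. Finally, it would be useful to extend the estimate to variable coefficients, such as shells whose curvature changes sign.

## Appendix A. Two polynomial inequalities

For completeness, we prove the two classical facts used above; compare [10].

**Lemma A.1.** Let $q$ be a polynomial with values in a normed space and degree at most $M$ in each variable. If $r>0$ and $rh\le1$, then
$$
r^{|\alpha|}\|q^{(\alpha)}[\xi]\|\lesssim\max_{|\eta-\xi|\le r}\|q[\eta]\| .
$$

*Proof.* In the $j$th variable, take the nodes $\zeta_j(\xi+\frac{kr}Me_j)$ for $k=0,\dots,M$. They lie within distance $r$ of $\zeta_j(\xi)$, and their mutual distances are at least $r/(2M)$. The derivatives of order $\alpha$ of the tensor-product Lagrange basis at $\zeta(\xi)$ are therefore $\lesssim r^{-|\alpha|}$. Differentiating the interpolation formula proves the claim. ∎

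**Lemma A.2.** Let $\mathcal D$ be a closed polydisc with center $\zeta$, and let $J$ be holomorphic near $\mathcal D$. Let $W$ be a vector polynomial of total degree at most $Md$. Then
$$
|J(\zeta)|\max_{\mathcal D}|W|\le2^{Md}\max_{\mathcal D}|JW| .
$$

*Proof.* Let $|W|$ attain its maximum at $\zeta'$, and choose a unit vector $y$ with $y^*W(\zeta')=|W(\zeta')|$. For $|w|\le1$, put
$$
q(w)=y^*W(\zeta+w(\zeta'-\zeta)),\qquad f(w)=J(\zeta+w(\zeta'-\zeta)).
$$
We may assume that neither vanishes identically. Write $q(w)=c\prod_i(w-w_i)$, and let $\langle\cdot\rangle$ denote the mean over the unit circle. Jensen's formula gives
$$
|q(1)|\le2^{Md}|c|\prod_i\max\{1,|w_i|\}=2^{Md}e^{\langle\log|q|\rangle}.
$$
Subharmonicity gives $|f(0)|\le e^{\langle\log|f|\rangle}$. Multiplying the two inequalities proves the lemma. ∎
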